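\documentclass[fleqn,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\cov}{{\mathcal N}}
\newcommand{\Nr}{N_{\mathrm{ran}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cen}{cen}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
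\setlist[enumerate]{label={\rm(\roman*)}}

\begin{document}
\begin{frontmatter}
\title{The Complexity of Proximity for Sums of Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how many evaluations of the proximity operators of $m$ unknown
convex functions $g_i$ are needed to approximate that of
$\sum_i g_i\circ L_i$ in Hilbert spaces, when a bound on a dual solution
is given and all other computations are free. For every fixed family of
bounded linear operators $(L_i)$ and every accuracy, we express the answer
for deterministic methods through a joint spectral index, up to a factor
depending only on $m$ and an additive term logarithmic in the accuracy.
With the same provisos, randomization saves at most the squared logarithm
of this index. Consequences for exact formulas, linear convergence, and
image recovery are drawn.
\end{abstract}
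\begin{keyword}
Convex optimization \sep duality \sep lower bound \sep oracle complexity
\sep proximity operator \sep singular values
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\HH$ be a real Hilbert space and let $\Gamma_0(\HH)$ be the set of
proper lower semicontinuous convex functions on it. Moreau's proximity
operator $\prox_f$ of $f\in\Gamma_0(\HH)$ sends $z$ to the minimizer of
$f+\|\cdot-z\|^2/2$. Combettes, D\~ung, and V\~u \cite{CDV} studied its
computation for $f=\sum_ig_i\circ L_i$. They pointed out that no general
formula gives $\prox_{g_i\circ L_i}$ from $\prox_{g_i}$, and they built a
strongly convergent dual algorithm which calls the operators
$\prox_{g_i}$ separately. Our aim is to find how many such calls are
really needed for a prescribed family of linear operators.

\begin{problem}
\label{prob:1}
For $1\leq i\leq m$, let $\GG_i$ be a real Hilbert space, let
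$0\neq L_i\colon\HH\to\GG_i$ be linear and bounded, and let
$g_i\in\Gamma_0(\GG_i)$. Set $\GG=\bigoplus_i\GG_i$ and
$L\colon x\mapsto(L_ix)_{1\leq i\leq m}$. Given $z\in\HH$, find the
solution $\overline x$ to
\begin{equation}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
\sum_{i=1}^mg_i(L_ix)+\frac12\|x-z\|^2,
\end{equation}
knowing that the dual problem
\begin{equation}
\label{e:dual}
\underset{v\in\GG}{\mathrm{minimize}}\;\;
\frac12\|z-L^*v\|^2+\sum_{i=1}^mg_i^*(v_i)
\end{equation}
has a solution $\overline v$ with $\|\overline v\|\leq1$.
\end{problem}

The weights and shifts of \cite{CDV} are absorbed in the $g_i$. The
qualification condition of \cite{CDV} provides a dual solution, and a
bound $R$ on its norm is reduced to $1$ by scaling, which multiplies all
errors by $R$. One has
\begin{equation}
\label{e:kt}
\overline x=z-L^*\overline v\quad\text{and}\quad
L_i\overline x\in\partial g_i^*(\overline v_i)\quad(1\leq i\leq m).
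\end{equation}

A \emph{method} knows $z$ and the $L_i$, and may compute with them
without restriction. It learns about the $g_i$ only in \emph{rounds}. In
a round it chooses $u_i\in\GG_i$ and $\gamma_i>0$, depending on the past,
and receives $\prox_{\gamma_ig_i^*}u_i$ for $1\leq i\leq m$. By Moreau's
decomposition, this amounts to one proximal step on each $g_i$ with an
arbitrary step size. Let $N(\eps)$ be the least number of rounds with
which a deterministic method returns a point within distance $\eps$ of
$\overline x$ for all functions $(g_i)$ allowed in Problem~\ref{prob:1}.
Define $\Nr(\eps)\leq N(\eps)$ likewise for (measurable) randomized
methods which succeed with probability at least $2/3$ on each instance.
The closest earlier results are the following.
\begin{enumerate}
\item[A)]
Acceleration of the dual algorithm gives $N(\eps)=O(\|L\|/\eps)$
\cite{BT}. If $LL^*$ is invertible, Douglas--Rachford splitting converges
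linearly, at a rate governed by the square root of its condition number
\cite{GB}.
\item[B)]
If $m=1$ and $LL^*$ is a multiple of $\Id$, one round suffices. Low-rank
changes of the metric lead to low-dimensional equations \cite{BFO}. A
certain class of closed formulas for the proximity operator of a sum is
ruled out in \cite{ABC}.
\item[C)]
The lower bounds of \cite{Nem,OX} select an unfavorable linear operator
and charge for its use. Those of \cite{WS} charge for proximal steps, but
concern sums without linear operators, in a dimension which grows with
the accuracy.
\end{enumerate}
These results do not give the complexity attached to a general prescribed
family $(L_i)$. In Section~\ref{sec:2} we introduce an integer $\kappa(r)$
which depends on the singular values and on the relative position of the
$L_i$, and we prove that
\begin{equation}
N(\eps)+1+\ln\frac{\|L\|}{\eps}\;\asymp\;
1+\int_\eps^{\|L\|}\kappa(r)\frac{dr}{r}\qquad(0<\eps\leq\|L\|),
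\end{equation}
with constants depending only on $m$. Nothing is assumed about the
dimensions or the spectra, and one algorithm attains the bound for all
$\eps$. For $\Nr$ the same relation holds up to a factor
$\ln^2(2\kappa(\eps))$. Section~\ref{sec:3} contains applications.

We write $Q=LL^*$, and $P_V$ is the orthogonal projector onto $V$. The
$k$th singular value $\sigma_k(T)$ of a bounded operator $T$ is the
supremum, over $k$-dimensional subspaces, of the minimum of $\|Tx\|$ on
their unit sphere, and is $0$ if there is no such subspace. By the
spectral theorem, $\sigma_k(T)=\sigma_k(T^*)$, and
$\|Tx\|\leq\sigma_k(T)\|x\|$ on a closed subspace of codimension less
than $k$. The letter $C$ denotes absolute constants which may change from
line to line. See \cite{BC} for convex analysis.

\section{Main result}
\label{sec:2}

For an integer $k\geq1$ and $r>0$, consider on $\GG$ the quadratic form
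\begin{equation}
q_{k,r}(v)=\frac1{k^2}\sum_{i=1}^m\sigma_k(L_i)^2\|v_i\|^2
-\bigg\|\sum_{i=1}^mL_i^*v_i\bigg\|^2-r^2\|v\|^2.
\end{equation}
The \emph{index} $\kappa(r)$ is the smallest $k$ such that $q_{k,r}$ is
positive definite on no $k$-dimensional subspace. For this $k$, the
spectral theorem gives $q_{k,r}\leq0$ on a closed subspace of codimension
less than $k$. Set
\begin{equation}
I(\eps)=1+\int_\eps^{\|L\|}\kappa(r)\frac{dr}r\quad\text{if}\;\;
\eps\leq\|L\|,\qquad I(\eps)=1\quad\text{otherwise}.
\end{equation}
The form $q_{k,r}$ decreases with $k$ and $r$. Hence $\kappa$ is
nonincreasing, and $\kappa(r)>k$ if and only if $q_{k,r}$ is positive
definite on some $k$-dimensional subspace. Clearly
$\kappa(r)\leq\lceil\|L\|/r\rceil$. Since $q_{2k,r/2}\leq q_{k,r}/4$, we
have $\kappa(r/2)\leq2\kappa(r)$. Therefore, for $\lambda\geq1$,
\begin{equation}
\label{e:doubling}
\kappa(\eps)\leq2\lambda\kappa(\lambda\eps)\quad\text{and}\quad
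I(\eps)\leq C\lambda^2I(\lambda\eps).
\end{equation}

The algorithm below performs the dual step of \cite{CDV}, but uses it to
cut a set known to contain $\overline v$. The point at which the step is
taken is chosen as follows. Call a bounded convex set $Y\subset\GG$
\emph{$d$-flat} if it lies within distance $\sqrt d$ of an affine
subspace $y_0+E$ with $\dim E\leq d$. Fix such a subspace, with
$y_0\perp E$, and let $Y_E$ be the sum of $P_E(Y)$ and the closed ball of
radius $2\sqrt d$ in $E$. Given half-spaces $H_1,\ldots,H_j$, let $F$ be a
finite-dimensional subspace containing $E$ and their normals. Let
$\xi=y_0+\xi'+\xi''$, where $\xi'$ is uniform on $Y_E$ and $\xi''$ is an
independent standard Gaussian vector of $F\cap E^\perp$. Then
$\cen(Y;H_1,\ldots,H_j)$ is the mean of $\xi$ conditioned on
$\xi\in H_1\cap\cdots\cap H_j$. It does not depend on $F$.

\begin{algorithm}
\label{algo:1}
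For every integer $s\geq0$, set $r_s=2^{-s}\|L\|$, $k_s=\kappa(r_s)$,
$d_s=300mk_s$, and
\begin{equation}
t_{i,s}=\max_{0\leq j\leq s}\frac{2^{j-s}\sigma_{k_j}(L_i)}{k_j},\quad
\gamma_{i,s}=\frac1{k_st_{i,s}^2},\quad
T_s=\frac3{r_s}\Lambda_s^{1/2}(Q+\Lambda_s^{-1}),
\end{equation}
where $\Lambda_s\colon v\mapsto(\gamma_{i,s}v_i)_{1\leq i\leq m}$. We
shall check that the set $Y_s$ below is $d_s$-flat.
\begin{equation}
\begin{array}{l}
\operatorname{Initialization}\\
\left\lfloor\;S=\menge{v\in\GG}{\|v\|\leq1}\right.\\[1mm]
\operatorname{For}\;s=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
Y_s=T_s(S)\\
\operatorname{For}\;j=1,2,\ldots,\;\text{as long as}\;\diam L^*(S)>r_s\\
\left\lfloor
\begin{array}{l}
y_j=\cen(Y_s;H_1,\ldots,H_{j-1})\\
v=T_s^{-1}y_j,\quad x=z-L^*v\\
p_i=\prox_{\gamma_{i,s}g_i^*}(v_i+\gamma_{i,s}L_ix)\quad(1\leq i\leq m)\\
a_j=\Lambda_s^{-1/2}(p-v),\quad
H_j=\menge{y}{\scal{a_j}{y-y_j}\geq0}\\
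\varphi_j\colon w\mapsto\frac{r_s}3\scal{a_j}{T_sw-y_j}-\|a_j\|^2
-\|L^*(w-v)\|^2\\
S\leftarrow\menge{w\in S}{\varphi_j(w)\geq0}
\end{array}
\right.\\
x_s\in z-L^*(S).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{theorem}
\label{t:1}
There exist an absolute constant $C$ and a constant $c_m>0$ depending
only on $m$ such that, for every family $(L_i)_{1\leq i\leq m}$ as in
Problem~\ref{prob:1} and every $\eps\in\left]0,\|L\|\right]$, the
following hold.
\begin{enumerate}
\item
\label{t:1i}
Algorithm~\ref{algo:1} satisfies $\|x_s-\overline x\|\leq r_s$ for every
$s$, and it completes the first stage $s$ with $r_s\leq\eps$ within a
total of $CmI(\eps)$ rounds. Thus $N(\eps)\leq CmI(\eps)$.
\item
\label{t:1ii}
$N(\eps)+1+\ln(\|L\|/\eps)\geq c_mI(\eps)$.
\item
\label{t:1iii}
$\Nr(\eps)+1+\ln(\|L\|/\eps)\geq
c_m\max\big\{\kappa(\eps),\,I(\eps)/\ln^2(2\kappa(\eps))\big\}$.
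\end{enumerate}
\end{theorem}

The proof occupies the next four subsections. Replacing $g_i$ by
$g_i(\cdot+L_iz)$, we may and do assume that $z=0$.

\subsection{Proof of the upper bound}

The method descends from that of centers of gravity \cite{NY}. Cutting
planes were applied to fixed point problems in \cite{HKS}, and centroids
of log-concave measures to classification with a margin in \cite{GNT}.
We use two known facts. A half-space containing the mean of a log-concave
probability density has mass at least $1/\mathrm e$
\cite[Lemma~5.12]{LV}. If $\mathsf G$ is a standard Gaussian measure, $Z$
is a symmetric convex set, and $Z'$ is a symmetric slab, then
$\mathsf G(Z\cap Z')\geq\mathsf G(Z)\mathsf G(Z')$ \cite{Kha,Sid}.
Let $\cov(Y,\rho)$ be the least number of sets of diameter at most $\rho$
which cover $Y$.

\begin{lemma}
\label{l:cut}
Let $Y$ be $d$-flat, where $d\geq1$.
\begin{enumerate}
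\item
$\cov(Y,3\sqrt d)\leq(1+4\lambda)^d\cov(Y,\lambda\sqrt d)$ for every
$\lambda>0$.
\item
For $1\leq j\leq t$, let $y_j=\cen(Y;H_1,\ldots,H_{j-1})$, $a_j\neq0$,
and $H_j=\menge{y}{\scal{a_j}{y-y_j}\geq0}$. Let $Y'$ be the set of
$y\in Y$ such that $\scal{a_j}{y-y_j}\geq2\|a_j\|$ for all $j$. Then
$\cov(Y',9\sqrt d)\leq\mathrm e^{Cd}(2/3)^t\cov(Y,3\sqrt d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The projection on $E$ of a subset of $Y$ of diameter at most
$\lambda\sqrt d$ is covered by at most $(1+4\lambda)^d$ balls of radius
$\sqrt d/2$. The part of $Y$ above such a ball has diameter at most
$\sqrt{5d}$.

(ii): By the first fact, $\xi\in H_1\cap\cdots\cap H_t$ has positive
probability, at most $(1-1/\mathrm e)^t$. Take a maximal family of $J$
points of $Y'$ whose projections on $E$ are more than $4\sqrt d$ apart.
Then $\cov(Y',9\sqrt d)\leq J$. Let
\[
Z=\menge{w\in F}{\|P_Ew\|\leq2\sqrt d,\;
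|\scal{a_j}{w}|\leq2\|a_j\|\;\;(1\leq j\leq t)}.
\]
Markov's inequality and the second fact give
$\mathsf G(Z)\geq\frac34(0.95)^t$. As $y$ runs through the family, the
events $\xi-y_0\in P_F(y-y_0)+Z$ are disjoint, and each implies
$\xi\in H_1\cap\cdots\cap H_t$. On $P_F(y-y_0)+Z$, the density of
$\xi-y_0$ is at least $1/\operatorname{vol}Y_E$ times the standard
Gaussian density centered at $P_Ey$. Moreover
$\|P_F(y-y_0)-P_Ey\|^2\leq d$, and
$\mathsf G(w+Z)\geq\mathrm e^{-\|w\|^2/2}\mathsf G(Z)$ by symmetry of $Z$.
Hence
\[
\tfrac34J\mathrm e^{-d/2}(0.95)^t\leq
(1-1/\mathrm e)^t\operatorname{vol}Y_E.
\]
Finally, $Y_E$ is covered by $\cov(Y,3\sqrt d)$ balls of $E$ of radius
$5\sqrt d$, each of volume at most $\mathrm e^{25d/2}(2\pi)^{d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1i}]
In each round, the $i$th component of $Lx-\Lambda_s^{-1}(p-v)$ lies in
$\partial g_i^*(p_i)$. By \eqref{e:kt} and monotonicity,
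\[
0\leq\scal{p-\overline v}{Q(\overline v-v)-\Lambda_s^{-1}(p-v)}
=\varphi_j(\overline v).
\]
So the convex set $S$ always contains $\overline v$, and
$\|x_s-\overline x\|\leq r_s$. Let $S_s$ be the set $S$ at the beginning
of stage $s$. Then $\diam L^*(S_s)\leq2r_s$. We have
\begin{equation}
\label{e:T}
\|T_sv\|^2=\frac9{r_s^2}\bigg(\sum_i\gamma_{i,s}\|L_iL^*v\|^2
+2\|L^*v\|^2+k_s\sum_it_{i,s}^2\|v_i\|^2\bigg).
\end{equation}
Since $t_{i,s}/2\leq t_{i,s+1}\leq t_{i,s}$ and
$k_s\leq k_{s+1}\leq2k_s$, it follows that $\|T_{s+1}v\|\leq4\|T_sv\|$.

Let us show that $Y_s$ is $d_s$-flat. Set
$|v|_s^2=\|L^*v\|^2+r_s^2\|v\|^2$ and fix $i$. On a closed subspace of
codimension less than $k_s$,
\[
\gamma_{i,s}\|L_iL^*v\|^2\leq\gamma_{i,s}\sigma_{k_s}(L_i)^2\|L^*v\|^2
\leq k_s|v|_s^2.
\]
If $j$ attains the maximum defining $t_{i,s}$, then $q_{k_j,r_j}\leq0$ on
another such subspace, where consequently
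$t_{i,s}^2\|v_i\|^2\leq4^{j-s}|v|_j^2\leq|v|_s^2$. Thus
$\|T_sv\|^2\leq36mk_s|v|_s^2/r_s^2$ on a closed subspace $V$ of
codimension at most $2mk_s$. Every $v\in S_s-S_s$ satisfies
$|v|_s^2\leq8r_s^2$, and so does its $|\cdot|_s$-orthogonal projection on
$V$. Since $288mk_s\leq d_s$, the claim follows.

Set $\Phi_s=\ln\cov(Y_s,3\sqrt{d_s})\geq0$. By \eqref{e:T},
$\|T_0\|^2\leq9(m+3)$, so that $\Phi_0=0$. Suppose that stage $s$ is not
over after $t$ rounds, and let $S'$ be the current set. Then
$\diam L^*(S')>r_s$. In particular $a_j\neq0$ for $j\leq t$, since
$a_j=0$ makes $L^*(S)$ a singleton. The midpoint $w$ of two points of $S'$
whose images under $L^*$ are more than $r_s$ apart satisfies
$\varphi_j(w)\geq r_s^2/4$ for $j\leq t$. By concavity,
$\varphi_j\geq r_s^2/8$ on $(S'+w)/2$. For $w'$ in this set,
\[
\scal{a_j}{T_sw'-y_j}\geq\frac3{r_s}\Big(\|a_j\|^2+\frac{r_s^2}8\Big)
\geq2\|a_j\|.
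\]
Lemma~\ref{l:cut}(ii) therefore yields
\[
0\leq\ln\cov(T_s(S'),18\sqrt{d_s})\leq\Phi_s+Cd_s-t\ln(3/2).
\]
Hence the stage has a finite number $n_s$ of rounds. Take $t=n_s-1$ and
use $S_{s+1}\subset S'$, $\|T_{s+1}\cdot\|\leq4\|T_s\cdot\|$, and
Lemma~\ref{l:cut}(i) with $\lambda=72$. We get
\[
\Phi_{s+1}\leq\Phi_s+Cd_s-n_s\ln(3/2),
\]
which also holds if $n_s=0$. Summing up to the first $s$ with
$r_s\leq\eps$, and using \eqref{e:doubling}, we conclude that
$\sum n_s\leq Cm\sum\kappa(r_s)\leq CmI(\eps)$.
\end{proof}

\subsection{Reduction to a model}

Fix $K_0\geq1$ and a finite set $\BB$ of nonnegative integers. A
\emph{model} is a Euclidean space $X=\bigoplus_{b\in\BB}X_b$, where
$X_b=U_b\oplus W_b$ and $\dim U_b=\dim W_b=8\cdot2^b$, together with an
operator $D$ such that, for some $t_b>0$,
\begin{equation}
D=K_02^bt_b\Id\;\;\text{on}\;\;U_b,\qquad D=t_b\Id\;\;\text{on}\;\;W_b.
\end{equation}
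The unknown is a convex function $h\colon X\to\RR$. Its \emph{solution}
is the point $x$ such that $-x\in\partial h(x)$. A \emph{query} is a pair
$(u,\Lambda)$ with $u\in X$ and $\Lambda=\gamma D^2$, $\gamma>0$. Its
\emph{answer} is the unique pair $(v,y)$ such that $y\in\partial h(v)$
and $v+\Lambda y=u$. Equivalently,
$D^{-1}v=\prox_{\gamma h\circ D}(D^{-1}u)$.

\begin{lemma}
\label{l:model}
There is an integer $C_0$, depending only on $m$ and $K_0$, with the
following property. To each pair $(b,\rho_b)$ with
$\kappa(\rho_b)>C_02^b$ one can attach a label in $\{1,\ldots,m\}$ so
that, whenever the pairs $(b,\rho_b)_{b\in\BB}$ share a label, there exist
a model, a linear map $J\colon X\to\HH$ with $\|J\cdot\|\geq\|\cdot\|/2$,
and an assignment $h\mapsto(g_i)_{1\leq i\leq m}$ for which:
\begin{enumerate}
\item
a round can be simulated with one query;
\item
if $x$ is the solution for $h$, then $\overline x=Jx$, and \eqref{e:dual}
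has a solution of norm at most $2\sum_{b\in\BB}\|P_{X_b}x\|/\rho_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $k=C_02^b$ and take a $k$-dimensional subspace on which
$q_{k,\rho_b}$ is positive definite. There the $m$ forms
$\sigma_k(L_i)^2\|v_i\|^2/k^2$ have a positive definite sum. Relative to
this sum, their eigenvalues lie in $[0,1]$ and their traces add up to
$k$. One of them thus has at least $k/(2m)$ eigenvalues not less than
$1/(2m)$. Its index is the label; say it is $1$. With
$t_b=2\sqrt m\,\sigma_k(L_1)/k$, we obtain
\begin{equation}
\label{e:soft}
\|L^*v\|^2+\rho_b^2\|v\|^2\leq t_b^2\|v_1\|^2/2
\end{equation}
on a subspace of $\GG$ of dimension at least $k/(2m)$. In particular
$\rho_b\leq t_b$, and $v\mapsto v_1$ is injective on this subspace. For
$C_0$ large, $K_02^bt_b<\sigma_k(L_1)$, so that
\begin{equation}
\label{e:stiff}
\|L_1^*v_1\|\geq K_02^bt_b\|v_1\|
\end{equation}
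on a $k$-dimensional subspace of $\GG_1$.

Regard each $\GG_i$ as a subspace of $\GG$. In increasing order of $b$,
choose subspaces $V_b$ and $V_b'$ of dimension $16\cdot2^b$ on which
\eqref{e:soft} and \eqref{e:stiff} hold, respectively. Do so in such a way
that all the spaces $Y_b=\bigoplus_iP_{\GG_i}(V_b)$ and $V_b'$ are
pairwise orthogonal and $Q$-orthogonal. This is possible for $C_0$ large.
Indeed, the sum $Z$ of the spaces already chosen has dimension at most
$32(m+1)2^b$, and asking that each component of a vector be orthogonal to
$Z+Q(Z)$ imposes at most $2m\dim Z$ linear conditions.

For $i\geq2$, let $g_i^*=\sum_b\rho_b^2\|P_{Y_b}\cdot\|^2/2$ on
$\bigoplus_bP_{\GG_i}(V_b)$, and $g_i^*=+\infty$ elsewhere. For
$v_1\in\bigoplus_b(V_b'\oplus P_{\GG_1}(V_b))$, set
\[
\psi(v_1)=\min_{v_2,\ldots,v_m}
\Big(\|L^*v\|^2+2\sum_{i\geq2}g_i^*(v_i)\Big).
\]
The minimizing vector $v=Ev_1$ is linear in $v_1$. By the orthogonality
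relations, the minimization splits over the spaces $Y_b$, and the spaces
$V_b'$ and $P_{\GG_1}(V_b)$ are pairwise orthogonal for the quadratic
form $\psi$. On $V_b'$ we have $\psi=\|L_1^*\cdot\|^2$. On
$P_{\GG_1}(V_b)$ we have $\psi\leq t_b^2\|\cdot\|^2/2$ by \eqref{e:soft}.
Diagonalize $\psi$ on these two spaces and pair the eigenvectors into
$16\cdot2^b$ planes. In half of the planes, choose a unit vector at which
$\psi=(K_02^bt_b)^2$, and let $U_b$ be the span of these vectors. In the
other half, choose one at which $\psi=t_b^2$, and let $W_b$ be their
span. This defines a model, and $\psi=\|D\cdot\|^2$ on $X$.

Let $g_1^*=h\circ D$ on $X$, and $g_1^*=+\infty$ elsewhere. Then
$\prox_{\gamma g_1^*}=\prox_{\gamma h\circ D}\circ P_X$, and the other
functions do not depend on $h$. This gives (i). Minimizing first over
$v_2,\ldots,v_m$ shows that $ED^{-1}x$ solves \eqref{e:dual}. So we set
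$J=-L^*ED^{-1}$. For any $x\in X$ and $v_1=D^{-1}x$,
\[
\|Jx\|^2\geq\sum_b\psi(P_{V_b'}v_1)\geq
\psi(v_1)-\frac12\sum_bt_b^2\|P_{X_b}v_1\|^2\geq\frac12\|x\|^2.
\]
The part of $Ev_1$ in $V_b'\oplus Y_b$ has squared norm at most
$\|P_{X_b}v_1\|^2+\psi(P_{X_b}v_1)/\rho_b^2\leq
2\|P_{X_b}x\|^2/\rho_b^2$. This gives (ii).
\end{proof}

Given $\eps'\geq\eps$, we apply the lemma to those $b$ for which
$\kappa(\eps')>C_02^b$, with
$\rho_b=\frac12\sup\menge{r}{\kappa(r)>C_02^b}\geq\eps'/2$. Since
$\kappa(r)$ is at most $C_0$ plus the sum of the numbers $C_02^b$ smaller
than $\kappa(r)$, integration gives
\begin{equation}
\label{e:layers}
I(\eps')\leq1+C_0\ln\frac{\|L\|}\eps+C_0\sum_b2^b\ln\frac{2\rho_b}{\eps'}.
\end{equation}

\subsection{Proof of the deterministic lower bound}

We answer the queries without fixing $h$ in advance. A \emph{record} is a
quadruple $(v,y,\alpha,\beta)\in X^2\times\RR^2$ with
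$\alpha+\beta=\scal vy$. Finitely many records are \emph{compatible} if
$\alpha_i+\beta_j\geq\scal{v_i}{y_j}$ for all $i,j$. In that case the
function $h=\max_j(\scal{\cdot}{y_j}-\beta_j)$ satisfies
$y_i\in\partial h(v_i)$ for all $i$. Relative to a \emph{center}
$x\in X$, put
\begin{gather}
\tilde v=v-x,\qquad\tilde y=y+x,\qquad\tilde u=u-x+\Lambda x,\nonumber\\
\tilde\alpha=\alpha+\scal vx-\|x\|^2/2,\qquad
\tilde\beta=\beta-\scal yx-\|x\|^2/2.
\end{gather}
This change of variables preserves the numbers
$\alpha_i+\beta_j-\scal{v_i}{y_j}$ and the relation $v+\Lambda y=u$.
Performing it with $x$ and then with $\Delta$ amounts to performing it
with $x+\Delta$. Fix self-adjoint operators $A$ and $B$ of norm at most
$1$. For $s>0$, a record is \emph{$s$-safe} at $x$ if
\begin{equation}
\tilde\alpha\geq s\sqrt{s^2+\|A\tilde v\|^2}\quad\text{and}\quad
\tilde\beta\geq s\sqrt{s^2+\|B\tilde y\|^2}.
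\end{equation}
If compatible records are safe at $x$, they remain compatible when
$(x,-x,-\|x\|^2/2,-\|x\|^2/2)$ is added. They are then produced by a
function $h$ whose solution is $x$.

The next lemma is in the spirit of the extension theorem of \cite{DF}.

\begin{lemma}
\label{l:alt}
Suppose that finitely many compatible records are $s$-safe at $x$, and
that those indexed by a set $O$ are $2s$-safe. Let $u\in X$ and let
$\Lambda$ be self-adjoint and positive definite. Suppose that no $s$-safe
record with $v+\Lambda y=u$ is compatible with them. Then there exist
$\theta,\theta'>0$ and $\lambda_i,\lambda_i'\geq0$ with
$\theta+\sum\lambda_i=\theta'+\sum\lambda_i'=1$, and vectors $\xi,\xi'$
of norm at most $s$, such that
\begin{equation}
\label{e:alt}
\sum_{i\in O}\lambda_i\tilde\alpha_i\leq6\theta s^2,\quad
\sum_{i\in O}\lambda_i'\tilde\beta_i\leq6\theta's^2,\quad
\scal{\Lambda^{-1}w}{w}<12\theta\theta's^2,
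\end{equation}
where $w=\tilde u-\theta B\xi-\sum\lambda_i\tilde v_i
-\Lambda\big(\theta'A\xi'+\sum\lambda_i'\tilde y_i\big)$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the convex hull of the pairs
$(\tilde v_i,\tilde\alpha_i)$ and of the auxiliary pairs $(B\xi,-s\tau)$
with $\|\xi\|^2+\tau^2\leq s^2$. Define $\mathcal B$ likewise from
$(\tilde y_i,\tilde\beta_i)$ and $(A\xi',-s\tau')$. Both sets are compact.
For $v\in X$ write $y=\Lambda^{-1}(\tilde u-v)$. In centered variables,
the desired record exists as soon as, for some $v$,
\[
\scal vy\geq\max_{(\hat y,\hat\beta)\in\mathcal B}
\big(\scal{v}{\hat y}-\hat\beta\big)
+\max_{(\hat v,\hat\alpha)\in\mathcal A}
\big(\scal{\hat v}{y}-\hat\alpha\big).
\]
Indeed, it suffices to split $\scal vy$ into two numbers which dominate
the two maxima. The difference of the two sides is the minimum over
$\mathcal A\times\mathcal B$ of
\[
\scal{v-\hat v}{y-\hat y}+G,\quad\text{where}\quad
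G=\hat\alpha+\hat\beta-\scal{\hat v}{\hat y}.
\]
This expression is affine on $\mathcal A\times\mathcal B$ and strongly
concave in $v$. Its maximum in $v$ is $\scal{\Lambda^{-1}w}w/4+G$, where
$w=\tilde u-\hat v-\Lambda\hat y$. By the minimax theorem and our
assumption, this maximum is negative at some point of
$\mathcal A\times\mathcal B$. Write its two components as convex
combinations, with weights $\theta$ and $\theta'$ on auxiliary pairs.

Now $G$ is affine in each component. It is nonnegative for two records,
and at least $-3s^2$ for two auxiliary pairs. For a record and an
auxiliary pair it is nonnegative by safety, and at least
$\tilde\alpha_i/2$ (respectively $\tilde\beta_i/2$) if $i\in O$. Hence
\[
\frac14\scal{\Lambda^{-1}w}w
+\frac{\theta'}2\sum_{i\in O}\lambda_i\tilde\alpha_i
+\frac\theta2\sum_{i\in O}\lambda_i'\tilde\beta_i<3\theta\theta's^2,
\]
and the conclusion follows.
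\end{proof}

There will be many more records than dimensions, so new directions cannot
be orthogonal to all of them. We use instead the device of freezing
nearly tight constraints, familiar from discrepancy theory \cite{LM}.

\begin{lemma}
\label{l:bal}
In a Euclidean space of dimension at least $7n$, let $(\phi_j)$ be a
finite family with $\sum\|\phi_j\|^2\leq n$. One can choose orthonormal
vectors $e_1,\ldots,e_n$ successively, each orthogonal to at most $2n$
vectors disclosed just before its choice, so that
$|\scal{e_t}{\phi_j}|\leq2/\sqrt n$ and
$|\scal{e_1+\cdots+e_t}{\phi_j}|\leq2$ for all $t$ and $j$.
\end{lemma}
\begin{proof}
Put $\chi(w)=\sum_j\scal w{\phi_j}^2$. By averaging over an orthonormal
basis, each subspace of dimension at least $n$ contains a unit vector $e$
with $\chi(e)\leq1$. Call $w$ a $t$-sum if it is the sum of $t$
orthonormal vectors, $\chi(w)\leq t$, and $|\scal w{\phi_j}|\leq2$ for all
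$j$. Let $w$ be a $t$-sum with $t<n$, and let $e$ be a unit vector with
$\chi(e)\leq1$. Then $w+e$ is a $(t+1)$-sum provided that $e$ is
orthogonal to the $t$ summands, to $\sum_j\scal w{\phi_j}\phi_j$, and to
the at most $t$ vectors $\phi_j$ with $|\scal w{\phi_j}|>1$. These are
fewer than $2n$ conditions. Thus each subspace of dimension at least $3n$
contains an $n$-sum $w$, hence a unit vector $e=w/\sqrt n$ with
$\chi(e)\leq1$ and $|\scal e{\phi_j}|\leq2/\sqrt n$ for all $j$. Repeat
the construction with such vectors as summands, adding the $2n$ disclosed
conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1ii}]
Take $K_0=10^4$, $M=5000$, and $\eps'=\mathrm e^{18}\eps$. Let $\BB$ be a
nonempty set consisting of the integers $b$ in \eqref{e:layers} with a
given label. Put $\omega_b=(K_02^b)^{-1/2}$. Let $(A,B)$ be
$(\omega_b\Id,\Id)$ on $U_b$ and $(\Id,\omega_b\Id)$ on $W_b$.

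\emph{Phases.} We start with center $0$ and no records. A phase has a
scale $r$ and a block $b\in\BB$, and it answers $n=2^b$ queries. From one
phase to the next, $r$ is divided by $2M$ and $b$ does not decrease. We
maintain the following property: at the beginning of a phase, the records
created $j$ phases earlier are $M^jr$-safe.

Fix a phase, let $O$ index the records of earlier phases, and let a
superscript $0$ refer to the center at its beginning. The vectors
\[
\frac{Mr}{2\tilde\alpha_i^0}A\tilde v_i^0\quad\text{and}\quad
\frac{Mr}{2\tilde\beta_i^0}B\tilde y_i^0\qquad(i\in O)
\]
have squared norms adding up to at most
$(n/2)\sum_{j\geq1}M^{2-2j}\leq n$. We apply Lemma~\ref{l:bal} to their
projections on $U_b$, and to their projections on $W_b$. When a query
arrives, this gives unit vectors $e\in U_b$ and $f\in W_b$. We take them
orthogonal to $\tilde u$ and to the vectors $\tilde v_i,\tilde y_i$ of the
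records of the present phase, all relative to the current center. We then
move the center by $\mu(e+f)$, where $\omega=\omega_b=1/(100\sqrt n)$ and
$\mu=10\omega r$. The total displacement in a phase has norm
$r/\sqrt{50}$. Put $s_t^2=r^2-2t\mu^2\geq r^2/4$. We show by induction
that the $t$th query can be answered so that all records are compatible
and $s_t$-safe at the new center.

\emph{Records of the present phase.} By orthogonality, the $t$th move
decreases $\tilde\alpha_i$ and $\tilde\beta_i$ by $\mu^2$. It increases
$\|A\tilde v_i\|^2$ and $\|B\tilde y_i\|^2$ by at most $2\mu^2$. Since
$(s_{t-1}-s_t)s_{t-1}\geq\mu^2$, these records, which were
$s_{t-1}$-safe, become $s_t$-safe.

\emph{Earlier records.} Let $i\in O$ be $R$-safe at the beginning of the
phase, where $R\geq Mr$. Let $\Delta$ be the displacement since then. The
bound on partial sums in Lemma~\ref{l:bal} gives
\[
|\scal{\Delta}{\tilde v_i^0}|\leq
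2\,\frac\mu\omega\,\frac{4\tilde\alpha_i^0}{Mr}
=\frac{80}M\tilde\alpha_i^0,\qquad\text{while}\quad
\frac{\|\Delta\|^2}2\leq\frac{\tilde\alpha_i^0}M.
\]
So $\tilde\alpha_i\geq3\tilde\alpha_i^0/4$, and likewise
$\tilde\beta_i\geq3\tilde\beta_i^0/4$. As $\|\Delta\|\leq R/M$, the record
is $R/2$-safe, and in particular $2s_t$-safe. The other bound in
Lemma~\ref{l:bal} gives, for $g\in\{e,f\}$,
\begin{equation}
\label{e:flat}
|\scal g{A\tilde v_i^0}|\leq\frac{400\omega\tilde\alpha_i^0}{Mr}
\leq\frac{\omega\tilde\alpha_i}{6r},\qquad
|\scal g{B\tilde y_i^0}|\leq\frac{\omega\tilde\beta_i}{6r}.
\end{equation}

\emph{The new answer.} Suppose that there is none, and apply
Lemma~\ref{l:alt} at the new center with $s=s_t\leq r$. For some
$\nu>0$, the vectors $e$ and $f$ are eigenvectors of $\Lambda$ with
eigenvalues $\Lambda_e=\nu\omega^{-2}$ and $\Lambda_f=\nu\omega^2$. Let
$g\in\{e,f\}$. Then $\scal g{\tilde u}=(\Lambda_g-1)\mu$. For the records
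of the present phase, $\scal g{\tilde v_i}=-\mu$ and
$\scal g{\tilde y_i}=\mu$. For $i\in O$ one must add
$\scal g{\tilde v_i^0}$ and $\scal g{\tilde y_i^0}$ to these values.
Therefore
\begin{multline*}
\scal gw=-\Big(\theta\mu+\theta\scal g{B\xi}
+\sum_{i\in O}\lambda_i\scal g{\tilde v_i^0}\Big)\\
+\Lambda_g\Big(\theta'\mu-\theta'\scal g{A\xi'}
-\sum_{i\in O}\lambda_i'\scal g{\tilde y_i^0}\Big).
\end{multline*}
By \eqref{e:alt} and \eqref{e:flat},
\[
|\scal fw|\geq8\theta\omega r-3\nu\omega^2\theta'r
\quad\text{and}\quad
|\scal ew|\geq8\nu\theta'r/\omega-3\theta r.
\]
If $\nu\theta'\leq\theta$, then
$\scal fw^2/\Lambda_f\geq49\theta^2r^2/\nu\geq49\theta\theta'r^2$.
Otherwise
$\scal ew^2/\Lambda_e\geq49\nu\theta'^2r^2\geq49\theta\theta'r^2$. Both
contradict \eqref{e:alt}, which completes the induction. At the end of
the phase, its records are $r/2$-safe and the earlier ones have lost at
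most a factor $2$. The property required for the next phase thus holds.

\emph{Counting.} Let $b^*=\max\BB$ and $r^{(p)}=10^{4p+2}\eps$. Let $b(p)$
be the largest $b\in\BB$ such that $r^{(p)}\leq2^{b-b^*}\rho_b$. Run the
phases $(r^{(p)},b(p))$, in decreasing order of $p\geq0$, for those $p$
for which $b(p)$ exists. In the last phase, $p=0$, move the center but
answer no query. The centers at the beginning and at the end of this
phase are solutions for two functions consistent with all the answers.
Both centers satisfy
\[
2\sum_b\frac{\|P_{X_b}x\|}{\rho_b}\leq
\frac27\sum_p\frac{r^{(p)}}{\rho_{b(p)}}\leq
\frac37\sum_{b\leq b^*}2^{b-b^*}<1.
\]
By Lemma~\ref{l:model}, we get two instances of Problem~\ref{prob:1}
whose solutions are at least $100\eps/(2\sqrt{50})>2\eps$ apart. Hence
\begin{align*}
N(\eps)\geq\sum_{p\geq1}2^{b(p)}
&\geq\frac12\sum_{b\in\BB}2^b\,
\#\menge{p\geq1}{r^{(p)}\leq2^{b-b^*}\rho_b}\\
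&\geq\frac1{20}\sum_{b\in\BB}2^b
\Big(\ln\frac{\rho_b}\eps-15-(b^*-b)\Big)
\geq\frac1{20}\sum_{b\in\BB}2^b\ln\frac{2\rho_b}{\eps'},
\end{align*}
where we used $\sum_{b\leq b^*}2^b(b^*-b)\leq2^{b^*+1}$. Adding over the
$m$ labels, we conclude by \eqref{e:layers} and \eqref{e:doubling}.
\end{proof}

\subsection{Proof of the randomized lower bound}

Here $h$ must be drawn before the queries are seen. We use a model with a
single block, $X=U\oplus W$, where $\dim U=\dim W=d=8\cdot2^b$. A positive
factor in $D$ can be absorbed in $\gamma$, so we take $D=K\Id$ on $U$ and
$D=\Id$ on $W$, with $K=K_02^b$. In terms of $f=h\circ D$, the task is to
minimize $f+\|D\cdot\|^2/2$ by means of the operators $\prox_{\gamma f}$.

Let $V$ be a uniformly distributed $d$-dimensional subspace of $X$. Let
$a$ be independent of $V$ and uniform on the sphere of radius $\sqrt d$
of $W$. Set
\begin{equation}
\label{e:quad}
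q(v)=\frac{K^2}2\|P_{V^\perp}v\|^2+\frac12\|v\|^2-\scal av,
\end{equation}
and let $v^*$ minimize $q+\|D\cdot\|^2/2$. The next lemma adapts to
subspaces an argument of \cite{BHSW} on the smallest eigenvalue of a
Wishart matrix.

\begin{lemma}
\label{l:haar}
There are absolute constants $\eta,\zeta,\pi_0\in\left]0,1\right[$, with
$\eta\leq\zeta/12$, such that the following hold when $K=d/\eta$. We have
$\|Dv^*\|\leq\sqrt d$, and $\PP(\|Dv^*\|\geq t)\leq3\eta/t$ for $t>0$.
Every estimate $\hat v$ computed from $a$ and from at most $d/2$
adaptively chosen products $P_Vu$ satisfies
$\PP(\|\hat v-v^*\|>\zeta)\geq\pi_0$.
\end{lemma}
\begin{proof}
For now let $\eta=d/K\leq1$ be arbitrary. We use the following fact
\cite[Theorem~3.2.12]{Mui}: if $G$ is an $n'\times n$ standard Gaussian
matrix, $n'\geq n$, and $w\neq0$, then
$\|w\|^2/\scal{(G^*G)^{-1}w}w$ has law $\chi^2_{n'-n+1}$. Represent $V$ as
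$\menge{(G_1\xi,G_2\xi)}{\xi\in\RR^d}\subset U\oplus W$, where $G_1$ and
$G_2$ are independent $d\times d$ standard Gaussian matrices.

We have $v^*=T^{-1}a$, where $T=K^2P_{V^\perp}+\Id+D^2$. Put
$F=\scal a{v^*}=\scal{Tv^*}{v^*}$. Then
$\|Dv^*\|^2\leq F\leq\sqrt d\,\|Dv^*\|$, which gives the first claim. Let
$a'=(G_2G_1^{-1})^*a\in U$. As $a-a'\perp V$,
\[
F=\scal{a'}{P_Uv^*}+\scal{a-a'}{P_{V^\perp}v^*}
\leq(2\|a'\|+\sqrt d)\sqrt F/K.
\]
The quoted fact and $\mathsf E\|G_2^*a\|\leq d$ give
$\PP(\|a'\|\geq t)\leq d/t$. The second claim follows, since it is
trivial for $t\leq3\eta$.

Let $\Omega$ be the event that $V$ contains a unit vector within distance
$1/K$ of $W$. On $\Omega$, the operator $T$ has a unit eigenvector $e$
with eigenvalue at most $3$, and necessarily $\|P_We\|\geq1/2$. We have
$\|v^*\|\geq|\scal ae|/3$, and each coordinate of $a$ has density at most
$1/2$. So $\PP(\|v^*\|\leq t\mid\Omega)\leq6t$. With $t=1/12$, the second
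claim yields $\PP(\Omega)\leq72\eta$. Hence
\begin{equation}
\label{e:small}
\PP(\Omega\;\text{and}\;\|v^*\|\leq t)\leq432\eta t.
\end{equation}

Conversely, $\PP(\Omega)\geq2c\,d/K$ for an absolute constant
$c\in\left]0,1\right[$ and all integers $d$ with $4\leq d\leq K$. To see
this, write the last column of $G_1$ as a combination of the others, with
coefficient vector $x$, plus an orthogonal vector of length $|g|$. Here
$g$ is standard normal and independent of $x$. By the quoted fact,
$\|x\|^2$ is distributed as a ratio of independent $\chi^2_{d-1}$ and
$\chi^2_2$ variables. The unit vector $\xi$ parallel to $(-x,1)$ satisfies
$\|G_1\xi\|\leq|g|/\|x\|$. With probability bounded below, both
$\|x\|\geq\sqrt d/4$ and $\|G_2\xi\|\geq\sqrt d/2$. It then suffices that
$|g|\leq d/(8K)$.

Now condition on $a$ and on $j\leq d/2$ products. Let $V_0$ and $V_1$ be
the spans of the vectors $P_Vu$ and $P_{V^\perp}u$ obtained. We may assume
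that each $u$ is nonzero and orthogonal to the vectors obtained before,
so that $\dim V_0=\dim V_1=j$ almost surely. By orthogonal invariance and
induction on $j$, $V=V_0\oplus V'$, where $V'$ is conditionally uniform of
dimension $d-j$ in $Z=(V_0\oplus V_1)^\perp$. Since $V\cap W=\{0\}$ almost
surely, $P_Z(W\cap V_1^\perp)$ has dimension at least $d-j$. Suppose that
a unit vector $v'\in V'$ is within $1/K$ of $P_Zw$, where
$w\in W\cap V_1^\perp$. Then $v'+P_{V_0}w\in V$ has norm at least $1$ and
is within $1/K$ of $w$, so $\Omega$ occurs. By the previous paragraph,
applied in $Z$, the conditional probability of $\Omega$ is at least
$c\eta$.

Take $\zeta=c/6000$, $\eta=\zeta/12$, and $\pi_0=c\eta/4$. Then
$\PP(\|v^*\|<\zeta)\geq3/4$. If $\PP(\|\hat v\|\leq2\zeta)\leq1/2$, the
error exceeds $\zeta$ with probability at least $1/4$. Otherwise
$\PP(\Omega\;\text{and}\;\|\hat v\|\leq2\zeta)\geq c\eta/2$, and we
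conclude by \eqref{e:small} with $t=3\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1iii}]
Take $K_0=8/\eta$, $t_0=12\eta/\pi_0$, and $\eps'=24(t_0+1)\eps/\zeta$.
Fix one of the integers $b$ in \eqref{e:layers}. Put
\[
\lambda=\frac\zeta{100K^3}\quad\text{and}\quad
P=1+\Big\lfloor\frac{\ln(2\rho_b/\eps')}{\ln(1/\lambda)}\Big\rfloor.
\]

\emph{Nested quadratics.} Take independent copies $(V_p,a_p,q_p,v_p^*)$,
$1\leq p\leq P$, of the objects in \eqref{e:quad}, and call them levels.
Starting from $f_P=q_P$, we construct convex functions $f_p\geq q_p$ which
equal $q_p$ at distance $\zeta$ or more from $v_p^*$. Given $f_p$, set
\[
\psi_p(v)=
\begin{cases}
\max\{f_p(v),\,2K^2(\|v\|^2-K^2)\},&\text{if}\;\;\|v\|\leq3K;\\
12K^3\|v\|-20K^4,&\text{otherwise}.
\end{cases}
\]
The first term of the maximum prevails for $\|v\|\leq K/2$, and the second
for $\|v\|\geq2K$. So $\psi_p$ is convex and $12K^3$-Lipschitz, and
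$|\psi_p(0)|\leq6K^4$. Consequently
$|\lambda^2\psi_p(w/\lambda)|\leq\zeta^2/100+\zeta\|w\|/8$. For $p<P$,
define
\begin{multline*}
f_p(v_p^*+w)=\max\big\{q_p(v_p^*+w),\\
q_p(v_p^*)+\scal{\nabla q_p(v_p^*)}{w}+\zeta^2/4
+\lambda^2\psi_{p+1}(w/\lambda)\big\}.
\end{multline*}
The Hessian of $q_p$ has spectrum in $[1,K^2+1]$. Hence the first term
prevails for $\|w\|\geq\zeta$, and the second for $\|w\|\leq3K\lambda$.

Let $z_p=\sum_{j\leq p}\lambda^{j-1}v_j^*$, and let $B_p$ be the closed
ball with center $z_p$ and radius $\lambda^{p-1}\zeta$. These balls are
nested. Since $\nabla q_p(v_p^*)=-D^2v_p^*$, downward induction shows that
$z_P$ is a local, hence global, minimizer of $f_1+\|D\cdot\|^2/2$.
Moreover $\|Dz_P\|\leq\|Dv_1^*\|+1$.

\emph{What an answer reveals.} Let $f^{(p)}$ be the function obtained in
place of $f_1$ when only the first $p$ levels are used. It agrees with
$f_1$ outside $B_p$. Thus $\prox_{\gamma f^{(p)}}u=\prox_{\gamma f_1}u$
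whenever the former point lies outside $B_p$.

Given the earlier levels and $a_p$, the point $\prox_{\gamma f^{(p)}}u$ is
determined by $P_{V_p}a_p$ and one product $P_{V_p}u'$, with $u'$ known.
This is clear for $p=1$. Let $p>1$. At distance more than
$2K\lambda^{p-1}$ from $z_{p-1}$, the function $f^{(p)}$ does not depend
on $V_p$, so a proximal point located there is the same for all $V_p$.
Within distance $3K\lambda^{p-1}$, it is a known affine function plus a
rescaled copy of the function $\psi$ built from $q_p$. A proximal point
within distance $2K\lambda^{p-1}$ is therefore a known affine image of
$\prox_{\gamma\psi}u'$, for a known $u'$. Let $Z$ be the span of the
components of $u'$ and $a_p$ in $V_p$ and $V_p^\perp$. The reflection in
$Z$ preserves $\psi$ and $u'$, so $\prox_{\gamma\psi}u'\in Z$. Two
choices of $V_p$ with the same components differ by an isometry fixing $Z$
pointwise, and so they give the same point.

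\emph{Counting.} Run a method with $n$ queries on $f_1$, starting at level
$p=1$. At level $p$, answer with $f^{(p)}$ until an answer falls in $B_p$.
If $p<P$, then pass to level $p+1$ and recompute that answer; at level $P$
simply continue. The method receives only true answers. The \emph{final
point} of level $p$ is its first answer in $B_p$, or the output of the
method if there is no such answer. Call the level \emph{quick} if its
final point lies in $B_p$ and is preceded by fewer than $d/4$ answers at
that level. Such a point is computed from at most $d/4+1\leq d/2$
products. By Lemma~\ref{l:haar}, applied conditionally on the random seed
and the earlier levels, each level fails to be quick with probability at
least $\pi_0$. So, with probability at least $\pi_0/2$, at least
$\pi_0P/2$ levels are not quick. If the output lies in $B_P$, then each
level which is not quick uses at least $d/4$ queries of its own.
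Consequently,
\begin{equation}
\label{e:ran}
\PP(\text{the output is not in}\;B_P)<\pi_0/2\quad\Rightarrow\quad
n\geq\pi_0Pd/8.
\end{equation}

Take a randomized method for Problem~\ref{prob:1} with accuracy $\eps$ and
$\Nr(\eps)$ rounds. Repeat it a bounded number of times and keep an output
within $2\eps$ of more than half of the outputs. This gives accuracy
$3\eps$ with failure probability less than $\pi_0/4$. Apply
Lemma~\ref{l:model} to $h=\tau^2f_1(D^{-1}\cdot/\tau)$, where
$\tau=\rho_b/(2t_0+2)$. Its solution is $\tau Dz_P$. We obtain an instance
of Problem~\ref{prob:1} unless $\|Dv_1^*\|>t_0$, an event of probability
at most $\pi_0/4$. A successful output determines $z_P$ within
$6\eps/\tau=\zeta\eps'/(2\rho_b)\leq\lambda^{P-1}\zeta$. Since
$\ln(1/\lambda)\leq C(b+1)$, \eqref{e:ran} gives
\[
2^b\max\Big\{1,\frac{\ln(2\rho_b/\eps')}{b+1}\Big\}\leq C\Nr(\eps).
\]
This holds whenever $C_02^b<\kappa(\eps')$. Hence
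$\kappa(\eps')\leq C_0(1+C\Nr(\eps))$, and the sum in \eqref{e:layers} is
at most $C\Nr(\eps)\ln^2(2\kappa(\eps))$. We conclude by
\eqref{e:doubling}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{t:1}\ref{t:1i} uses only the monotonicity of
$\partial g_i^*$. It therefore applies to the resolvent of
$\sum_iL_i^*A_iL_i$ for maximally monotone operators $A_i$, under the same
bound on a dual solution. The theorem counts proximal steps only: the
conditional means and diameters in Algorithm~\ref{algo:1} are treated as
free, and no claim is made about running time. We do not know whether the
factor $\ln^2(2\kappa(\eps))$ in \ref{t:1iii} can always be removed.
\end{remark}

\section{Applications}
\label{sec:3}

The lower bounds below concern the worst case over the functions $g_i$,
the operators being fixed. The upper bounds hold for every instance of
Problem~\ref{prob:1}, including the best approximation problems in which
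the $g_i$ are indicator functions.

\subsection{Exact formulas and linear convergence}

We first determine when $\prox_{g\circ L}$ can be obtained from finitely
many proximal steps on $g$.

\begin{proposition}
\label{p:1}
Let $m=1$ and $\delta=\|\Id-LL^*/\|L\|^2\|$. For $n\geq1$, the best
worst-case error $e_n$ of deterministic methods with $n$ rounds satisfies
\[
\frac{\|L\|}{20}\Big(\frac\delta{1000}\Big)^n\leq e_n\leq\|L\|\delta^n.
\]
In particular, a fixed number of rounds gives the exact solution to every
instance if and only if $LL^*$ is a multiple of $\Id$.
\end{proposition}
\begin{proof}
We may assume that $\|L\|=1$ and $z=0$. The map
$v\mapsto\prox_{g_1^*}(v-Qv)$ is $\delta$-Lipschitz and fixes
$\overline v$. Iterating it from $0$ gives the upper bound.

Let $\delta>0$. Choose a plane $X\subset\GG$ on which the compression
$Q_X$ of $Q$ has one eigenvalue at least $1-\delta/4$, with unit
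eigenvector $e_1$, and the other at most $1-3\delta/4$. Let
$D=(Q_X+\Id)^{1/2}$. Let $g_1^*=h\circ D+\|\cdot\|^2/2$ on $X$, and
$g_1^*=+\infty$ elsewhere. A round is then a query $(u,\gamma D^2)$, and
$\overline v=D^{-1}x$, where $-x\in\partial h(x)$. The ratio of the
smaller to the larger eigenvalue of $\Lambda=\gamma D^2$ is at most
$1-\delta/4$. So one of them, $\Lambda_e$, with unit eigenvector $e$,
satisfies $|\Lambda_e-1|\geq\delta(1+\Lambda_e)/16$.

Take $A=B=\Id$ and suppose that all records are $r$-safe. By the
Cauchy--Schwarz inequality, they are $r/2$-safe after any move of length
$r/10$. Move by $\pm re/10$, with the sign chosen so that
$|\scal e{\tilde u}|\geq\delta r(1+\Lambda_e)/160$. Let $s=\delta r/1000$,
and let $O$ index all records. If there were no $s$-safe answer,
Lemma~\ref{l:alt} would give $\sum\lambda_i\|\tilde v_i\|\leq s$ and
$\sum\lambda_i'\|\tilde y_i\|\leq s$. Then
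$|\scal ew|\geq4s(1+\Lambda_e)$, contrary to \eqref{e:alt}. Start with
$x=0$ and $r=1$. After $n$ queries $r=(\delta/1000)^n$, and both points
$x\pm re_1/10$ are possible solutions of norm less than $1$. Since
$\|D^{-1}\|\leq1$ and $\|L^*D^{-1}e_1\|\geq1/2$, we get $e_n\geq r/20$.
\end{proof}

The case $\delta=0$ shows that the additive logarithm in
Theorem~\ref{t:1} cannot always be omitted. For $m=1$ and $\delta\geq1/2$,
Proposition~\ref{p:1} absorbs it, so that $1+N(\eps)\asymp I(\eps)$ with
absolute constants. For general $m$, the theorem identifies the best
linear rate.

\begin{corollary}
Let $\kappa_0=\lim_{r\downarrow0}\kappa(r)\in[1,+\infty]$. Then
\[
c_m\kappa_0-1\leq\liminf_{\eps\downarrow0}\frac{N(\eps)}{\ln(1/\eps)}
\leq\limsup_{\eps\downarrow0}\frac{N(\eps)}{\ln(1/\eps)}\leq Cm\kappa_0.
\]
Thus $N(\eps)=O(\ln(1/\eps))$ if and only if $\kappa_0<+\infty$.
\end{corollary}
\begin{proof}
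We have $I(\eps)/\ln(1/\eps)\to\kappa_0$.
\end{proof}

For example, let $m=2$, let $\GG_1$ and $\GG_2$ be infinite-dimensional,
and suppose that $L_iL_i^*=\Id$ for $i=1,2$. Each term alone is handled in
one round. For the sum,
$q_{k,r}(v)=(k^{-2}-r^2-1)\|v\|^2-2\scal{v_1}{L_1L_2^*v_2}$, and hence
\[
\kappa(r)=\min\menge{k\geq1}{\sigma_k(L_1L_2^*)\leq1+r^2-k^{-2}}.
\]
The complexity is then governed by the principal angles between the
ranges of $L_1^*$ and $L_2^*$, and cannot be read from the operators taken
separately.

\subsection{Image recovery with compact operators}

Many recovery problems combine a potential on the image, or on its
coefficients in an orthonormal basis, with nonsmooth data terms involving
compact operators.

\begin{corollary}
\label{c:2}
Let $m\geq2$, let $L_1$ be unitary, and suppose that $\|L_i\|\leq1$ for
all $i$. Set $s_k=\max_{i\geq2}\sigma_k(L_i)$ and
$\kappa_*(r)=\min\menge{k\geq1}{s_k\leq kr}$. Then
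$\kappa_*\leq\kappa\leq2m\kappa_*$. Consequently, as $\eps\downarrow0$:
\begin{enumerate}
\item
if $s_k\asymp k^{-\alpha}$ with $\alpha\geq0$, then
$N(\eps)\asymp\Nr(\eps)\asymp\eps^{-1/(1+\alpha)}$;
\item
if $\ln(1/s_k)\asymp k$ for large $k$, then $N(\eps)\asymp\ln^2(1/\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $L_1=\Id$. If $\sigma_k(L_i)>kr$ for some $i\geq2$, then
$kr<1$ and $\sigma_k(L_1)=1$. So $q_{k,r}$ is positive definite on the
subspace where $v_1=-L_i^*v_i$ and the other components vanish. Thus
$\kappa\geq\kappa_*$. Next, let $k=\kappa_*(r)$. On a subspace of
codimension less than $mk$ we have $\|L_i^*v_i\|\leq kr\|v_i\|$ for all
$i\geq2$. There
\[
\|v_1\|^2+s_k^2\|v\|^2\leq2\|L^*v\|^2+(2m-1)k^2r^2\|v\|^2,
\]
so that $q_{2mk,r}\leq0$. In case (i) we get
$I(\eps)\asymp\kappa(\eps)\asymp\eps^{-1/(1+\alpha)}$, and in case (ii)
$\kappa(\eps)\asymp\ln(1/\eps)$. It remains to apply Theorem~\ref{t:1}.
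\end{proof}

Consider the setting of \cite[Section~3.2]{CDV}, where
$\HH=\mathrm H_0^1(\Omega)$ for a bounded open set $\Omega\subset\RR^2$,
here with the norm $\|\nabla\cdot\|_{\mathrm L^2}$. Suppose that the data
formation operators have norm at most $1$ and extend boundedly to
$\mathrm L^2(\Omega)$. Weyl's law then gives $s_k=O(k^{-1/2})$. With a
sparsity term and any fixed number of nonsmooth data terms,
Corollary~\ref{c:2} and Theorem~\ref{t:1} yield an error $O(n^{-3/2})$
after $n$ rounds, against the guarantee $O(n^{-1})$ of \cite{BT}.

Now add a term composed with $\nabla$. This operator is an isometry whose
adjoint has an infinite-dimensional kernel. On this kernel $q_{k,r}$ is
positive definite for $k<1/r$, so $\kappa(r)\geq1/r$ and
$N(\eps)\asymp\Nr(\eps)\asymp1/\eps$. In this case the order $1/n$ cannot
be improved uniformly over the potentials, even by a randomized method
which knows all the linear operators.

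\begin{thebibliography}{99}
\bibitem{ABC}
S. Adly, L. Bourdin, F. Caubet, On a decomposition formula for the
proximal operator of the sum of two convex functions, J. Convex Anal. 26
(2019); arXiv:1707.08509.
\bibitem{BC}
H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator
Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BT}
A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex
minimization and applications, Oper. Res. Lett. 42 (2014) 1--6.
\bibitem{BFO}
S. Becker, J. Fadili, P. Ochs, On quasi-Newton forward-backward splitting:
proximal calculus and convergence, SIAM J. Optim. 29 (2019) 2445--2481.
\bibitem{BHSW}
M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient
complexity of linear regression, in: Proc. Conference on Learning Theory,
2020.
\bibitem{CDV}
P. L. Combettes, D. D\~ung, B. C. V\~u, Proximity for sums of composite
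functions, J. Math. Anal. Appl. 380 (2011) 680--688.
\bibitem{DF}
H. Debrunner, P. Flor, Ein Erweiterungssatz f\"ur monotone Mengen, Arch.
Math. 15 (1964) 445--447.
\bibitem{GNT}
R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center
point, in: Proc. Conference on Learning Theory, 2004.
\bibitem{GB}
P. Giselsson, S. Boyd, Linear convergence and metric selection for
Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62
(2017) 532--544.
\bibitem{HKS}
Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly
contracting mappings, J. Complexity 15 (1999) 200--213.
\bibitem{Kha}
C. G. Khatri, On certain inequalities for normal distributions and their
applications to simultaneous confidence bounds, Ann. Math. Statist. 38
(1967) 1853--1867.
\bibitem{LV}
L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling
algorithms, Random Structures Algorithms 30 (2007) 307--358.
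\bibitem{LM}
S. Lovett, R. Meka, Constructive discrepancy minimization by walking on
the edges, SIAM J. Comput. 44 (2015) 1573--1582.
\bibitem{Mui}
R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.
\bibitem{Nem}
A. S. Nemirovsky, Information-based complexity of linear operator
equations, J. Complexity 8 (1992) 153--175.
\bibitem{NY}
A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in
Optimization, Wiley, 1983.
\bibitem{OX}
Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for
convex-concave bilinear saddle-point problems, Math. Program. 185 (2021)
1--35.
\bibitem{Sid}
Z. \v Sid\'ak, Rectangular confidence regions for the means of
multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967)
626--633.
\bibitem{WS}
B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite
objectives, in: Advances in Neural Information Processing Systems 29,
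2016; arXiv:1605.08003.
\end{thebibliography}
\end{document}
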